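# Bursting and convergence in delay-adaptive control with neural operator approximate predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known stability bound for Lyapunov-based delay-adaptive control with an approximate predictor contains a term that does not vanish with the approximation error $\epsilon$. We ask whether this term is real. We consider globally Lipschitz plants with a measured actuator state and a small adaptation gain $\gamma$, where the approximation enters the control law only. Under two nondegeneracy conditions, we prove that the worst-case ultimate bound converges, as $\epsilon\to0$, to the supremal height of the heteroclinic orbits of the exact closed loop. This height is positive if some admissible delay estimate destabilizes the linearized loop, and for linear plants and feedback laws it is then exponentially large in $1/\gamma$. Arbitrarily accurate memoryless neural operators produce bursts of nearly this height forever, even from near the origin and with the correct initial delay estimate. In contrast, if the error also has a small Lipschitz constant near the origin, every solution from a prescribed bounded set converges to an equilibrium within $O(\epsilon)$ of the origin. Neural operators with this property exist.

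## 1 Introduction

In this work, we determine how much residual error an approximate predictor can leave in a delay-adaptive feedback loop. For a predictor with uniform error $\epsilon$ and a delay known to lie in an interval of length $\overline{\Delta D}$, Bhan, Krstic and Shi [1, Theorem 3] obtain a bound whose asymptotic part is
$$\limsup_{t\to\infty}|X(t)|^2\le\alpha_1(\overline{\Delta D})+\alpha_2(\epsilon),\qquad \alpha_1,\alpha_2\in\mathcal K_\infty .$$
With the exact predictor, $X(t)\to0$ [2]. One might therefore expect a sharper analysis to remove the first term. We show that in general it cannot be removed, and we identify its optimal value under two nondegeneracy conditions (Theorems 1 and 2). We then show that it disappears, for the same controller, when the slope of the error is small as well as its size (Theorem 3). All results concern globally Lipschitz plants, a measured actuator state and a small adaptation gain.

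### 1.1 Approximate predictors and operator learning

The controller studied here is due to Bresch-Pietri and Krstic [2]. Neural operator predictors were introduced for known delays in [3], and extended to unknown delays in [1] and to sampled measurements in [4]. These works bound the residual from above. When the learned object is a gain kernel, as in [5], the error vanishes with the state and regulation is preserved. A Lipschitz bound on a learned feedback is used in [6] to prove practical stability of a non-adaptive loop. We are not aware of an earlier lower bound for the loop of [1], or of a proof that its solutions converge.

### 1.2 Bursting in adaptive control

Parameter drift followed by a burst is a classical phenomenon [7,8]. The closest result to Theorem 1 is by Tsakalis [9], who bounds the worst-case performance of estimation algorithms from below, using disturbance signals that corrupt the estimation error. Frequency-dependent drift under slow adaptation goes back to [10], and invariant manifolds of equilibria with destabilizing estimates are studied in [11]. Our upper bound is the usual upper semicontinuity argument for attractors [12].

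Two obstacles separate our problem from [9]. First, the predictor error only changes the input, which is measured, so the estimator receives uncorrupted data. We show that small oscillating inputs can nevertheless steer the estimate. Second, the error is a fixed continuous function of the state, so it cannot be scheduled in time. We show that it can keep a clock inside the actuator delay line.

### 1.3 Notation

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L^2$ and $L^\infty$ norms on $[0,1]$, and $u[t]=u(\cdot,t)$. The delay interval is $\mathcal D=[\underline D,\overline D]$, with $0<\underline D<\overline D$ and $\overline{\Delta D}=\overline D-\underline D$. A state is $z=(X,u,\hat D)$. Lipschitz constants refer to the norm $\|z\|=|X|+\|u\|+|\hat D|$, and
$$\mathcal B_R=\{z:\ |X|\le R,\ \|u\|_\infty\le R,\ \hat D\in\mathcal D\}.$$
The letters $C$ and $\alpha$ denote positive constants that may change from line to line.

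## 2 Technical background

### 2.1 Delay-adaptive control

Consider the plant
$$\dot X(t)=f(X(t),U(t-D)),\qquad X\in\mathbb R^n,\quad U\in\mathbb R,\tag{1}$$
with unknown $D\in\mathcal D$ and measured actuator state $u(x,t)=U(t+D(x-1))$.

**Assumption 1.** The map $f$ and the nominal feedback $\kappa$ are $C^2$, vanish at the origin and have bounded first derivatives. There are $V\in C^1$ and $\lambda,C_1,C_2>0$ with
$$|X|^2\le V(X)\le C_1|X|^2,\qquad |V'(X)|\le C_2|X|,\qquad V'(X)f(X,\kappa(X))\le-\lambda V(X).$$

These are the hypotheses of [1, Theorem 3], with the Lipschitz constant of $f$ taken to be global. We set $F(X,c)=f(X,\kappa(X)+c)$ and $M=\sup|\kappa'|$. With $A=f_X(0,0)$, $B=f_U(0,0)$ and $K=\kappa'(0)$, the matrix $A+BK$ is Hurwitz.

For a state $z$, define
$$p(x)=X+\hat D\int_0^xf(p(y),u(y))\,dy,\qquad P(z)=p(1),\qquad w=u-\kappa(p).$$
Let $\Phi(x,y)$ be the transition matrix of $\hat Df_X(p(x),u(x))$, and put
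$$q_1=\kappa'(p(x))\Phi(x,0)f(X,u(0)),\qquad q_2=\kappa'(p(x))\int_0^x\Phi(x,y)f(p(y),u(y))\,dy,$$
$$N=1+V(X)+b\int_0^1(1+x)w^2dx,\qquad \phi=-\frac1N\int_0^1(1+x)q_1w\,dx .$$
The controller is
$$U(t)=\kappa(\hat P(z(t))),\qquad \dot{\hat D}=\gamma\operatorname{Proj}_{\mathcal D}\{\hat D,\phi\}.\tag{2}$$
The projection replaces $\phi$ by zero when it points outward at an endpoint of $\mathcal D$. The *predictor* $\hat P$ is any $\mathbb R^n$-valued map that is Lipschitz on each $\mathcal B_R$. The case $\hat P=P$ is the *exact loop*. As in the analysis of [1], the update law uses the exact $p$.

Two solutions of the projected equation satisfy
$$\tfrac{d}{dt}|\hat D_1-\hat D_2|\le\gamma|\phi_1-\phi_2|.\tag{3}$$
A unit change of $U$ on an interval of length $h$ changes $u$ by $O(\sqrt h)$ in $L^2$. Hence a contraction argument gives local existence and forward uniqueness for (1), (2).

The next estimate is essentially that of [1,2]. We include the computation because Section 6 modifies it. Let $\tilde D=D-\hat D$ and
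$$S=|X|^2+\|w\|^2+w(0,t)^2,\qquad W=D\log N+\frac b\gamma\tilde D^2 .$$

**Lemma 1.** *Under Assumption 1 there is $b^*$, and for each $b>b^*$ there are $\gamma^*,c_1>0$, such that for $0<\gamma<\gamma^*$ and every locally bounded input,*
$$N\dot W\le-c_1S+2b\,w(1,t)^2 .\tag{4}$$

**Proof.** The function $\pi=Dp_t-p_x$ satisfies $\pi_x=\hat Df_X\pi+D\dot{\hat D}f$ and $\pi(0)=\tilde Df(X,u(0))$. Therefore
$$\dot X=F(X,w(0,t)),\qquad Dw_t=w_x-\tilde Dq_1-D\dot{\hat D}q_2 .\tag{5}$$
We compute with smooth inputs. The integrated identities extend to bounded inputs by approximation.

Since $p_x=\hat DF(p,w)$, Gronwall's inequality gives
$$|p|+|q_2|+\|u\|\le C(|X|+\|w\|),\qquad |q_1|\le C(|X|+|w(0,t)|).\tag{6}$$
Likewise $|p|+\|w\|\le C(|X|+\|u\|)$. For large $b$, integration by parts and Young's inequality yield
$$D\dot N\le-2c_1S+2b\,w(1,t)^2+2b\tilde DN\phi+C|\dot{\hat D}|(|X|+\|w\|)\|w\| .\tag{7}$$
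Since $|\dot{\hat D}|\le\gamma|\phi|\le C\gamma S/N$, the last term is at most $c_1S$ for small $\gamma$. Finally, the projection gives $\frac{d}{dt}\frac b\gamma\tilde D^2\le-2b\tilde D\phi$. ∎

From now on Assumption 1 holds, $b>b^*$ and $0<\gamma<\gamma^*$. We fix an arbitrary radius $r>0$ for the initial states.

Suppose that $|\hat P-P|\le1$ along a solution starting in $\mathcal B_r$. Then $|w(1,t)|\le M$, so $\dot W<0$ whenever $N$ exceeds some constant $N_1$. Thus
$$W(t)\le\max\{W(0),\ D\log N_1+b\,\overline{\Delta D}^2/\gamma\}.$$
This gives $|X|,|U|\le R-1$ for some $R>r+1$ that does not depend on $\hat P$. We fix this $R$.

We call $\hat P$ *$\epsilon$-accurate* if $|\hat P-P|\le\epsilon\le1$ on $\mathcal B_R$. Under such a predictor, solutions from $\mathcal B_r$ exist for all $t\ge0$ and remain in $\mathcal B_R$. By the equation for $\pi$, the signals $X$, $\hat D$ and $P(z(t))$ are Lipschitz in time, uniformly in $\hat P$.

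### 2.2 Neural operators

**Definition 1.** A *neural operator* is a map
$$\hat P(z)=\mathsf Q\Big(\tanh\int_0^1\mathsf R(X,u(x),\hat D,x)\,dx\Big),$$
where $\mathsf R$ and $\mathsf Q$ are finite $\tanh$ networks.

This is the averaging architecture of [13] used in [1], with zero local weight, evaluated at the endpoint that enters (2). We use the fact that one-hidden-layer $\tanh$ networks approximate any $C^1$ function, together with its first derivatives, uniformly on compact sets [14, Theorem 4.1].

## 3 Approximation of the predictor in value and slope

The closed loop need not stay in a compact set of input histories that can be fixed before the network is chosen. We therefore approximate on all of $\mathcal B_R$, using a classical Volterra-type expansion.

**Lemma 2.** *Let $\epsilon>0$.*

*(a) There is a neural operator $\hat P$ such that $\hat P-P$ has supremum and Lipschitz constant at most $\epsilon$ on $\mathcal B_R$.*

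*(b) Let $P_\sharp$ be a continuous function of $P(X,u,\hat D)$, $P(X,u,D)$ and finitely many integrals $\int_0^1k_ju\,dx$ with continuous $k_j$. Then some neural operator is within $\epsilon$ of $P_\sharp$ on $\mathcal B_R$.*

**Proof.** Call a polynomial in $X$, $\hat D$ and finitely many moments $\int_0^1x^iu(x)^jdx$ a *moment polynomial*. The set $\mathcal B_R$ is convex, so for (a) it suffices to approximate values and directional derivatives, uniformly over directions of norm one.

The Picard iterates $p^0=X$, $p^{k+1}=X+\hat D\int_0^xf(p^k,u)$ converge to $p$ in this sense. Indeed, their derivatives satisfy the linearized iteration, which is a contraction in an exponentially weighted norm and has uniformly convergent coefficients. Fix a large $k$, and then replace $f$ by a polynomial that is $C^1$-close to it on a large ball. Now $p^k(1)$ is a finite sum of polynomials in $(X,\hat D)$ multiplied by integrals
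$$\int_{[0,1]^m}\mathsf k(y)\prod_{i=1}^mu(y_i)^{a_i}\,dy$$
with bounded kernels $\mathsf k$. Replace each $\mathsf k$ by a polynomial $\tilde{\mathsf k}$. By Cauchy–Schwarz, values and derivatives change by at most $C\|\mathsf k-\tilde{\mathsf k}\|_{L^2}$. We obtain a moment polynomial $\Pi$. It remains to choose $\mathsf R$ close in $C^1$ to the list $(X,\hat D,x^iu^j)$, and $\mathsf Q$ close in $C^1$ to $\Pi\circ\operatorname{artanh}$.

In (b), each argument of $P_\sharp$ is a uniform limit of moment polynomials. By the Weierstrass theorem so is $P_\sharp$, and the last step above applies. ∎

The same proof approximates any value $p(s)$. Since $p$ is uniformly Lipschitz in $s$, interpolation and an extra input $s$ to $\mathsf Q$ give operators that are accurate along the whole profile, as required in [1].

## 4 Residual analysis under uniformly accurate predictors

The quantity of interest is
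$$\rho(\epsilon)=\sup\ \limsup_{t\to\infty}|X(t)|,$$
where the supremum is over all $\epsilon$-accurate neural operators and all $z(0)\in\mathcal B_r$. We compare it with a quantity that involves no approximation.

**Definition 2.** A *burst* is a solution of the exact loop that is defined and bounded on all of $\mathbb R$, with $(X,U)\not\equiv0$. Its *height* is $\sup_t|X(t)|$. We let $\rho_0$ be the supremum of all heights, with $\rho_0=0$ if there is no burst.

Along a burst, (4) gives $\int_{\mathbb R}S\,dt<\infty$. Since $X$ and $U$ are Lipschitz, they tend to zero as $t\to\pm\infty$. Since $|\dot{\hat D}|\le CS$, the estimate has limits $d^\pm$. A burst is therefore a heteroclinic orbit from $(0,0,d^-)$ to $(0,0,d^+)$. Its height is positive, because $X\equiv0$ would force $p\equiv0$ and $U\equiv0$.

We next introduce the mean drift of the estimate under a small sinusoid. For $\omega>0$ and $d\in\mathcal D$, let
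$$X_\omega=(i\omega I-A-BK)^{-1}B,\qquad u_\omega(x)=(1+KX_\omega)e^{i\omega Dx},$$
$$w_\omega(x)=u_\omega(x)-Ke^{Adx}X_\omega-d\int_0^xKe^{Ad(x-y)}Bu_\omega(y)\,dy,$$
$$\Theta(\omega,d)=-\tfrac12\operatorname{Re}\int_0^1(1+x)\,\overline{i\omega Ke^{Adx}X_\omega}\;w_\omega(x)\,dx .$$
Thus $\Theta$ is the time average of the quadratic part of $\phi$ along $(X,u)=\operatorname{Re}\big(e^{i\omega t}(X_\omega,u_\omega)\big)$, with $\hat D=d$.

**Assumption 2.** (i) $\kappa'(X)\ne0$ for all $X$. (ii) For each $d\in\mathcal D$, the function $\Theta(\cdot,d)$ takes both signs.

Part (i) allows a small predictor error to change the input in either direction. Part (ii) holds at every $d$ with $Ke^{Ad}B\neq0$, by the following lemma, which is proved in Appendix A.

**Lemma 3.** *As $\omega\to\infty$,*
$$\Theta(\omega,d)=-Ke^{Ad}B\,\frac{\sin\omega D}{\omega D}+O(\omega^{-2}).$$

So, unless $Ke^{Ad}B$ vanishes identically, at most finitely many values of $d$ remain to be checked. We can now state the first main result.

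**Theorem 1.** *Let Assumptions 1 and 2 hold, with $b>b^*$ and $\gamma<\gamma^*$. Then*
$$\lim_{\epsilon\to0}\rho(\epsilon)=\rho_0 .$$
*More precisely, let $\epsilon\in(0,1]$ and $0\le\varrho<\rho_0$. There are an $\epsilon$-accurate neural operator and a nonempty open set of pairs $(X(0),u[0])\in\mathbb R^n\times L^\infty$, all of norm less than $\min\{\epsilon,r\}$, for which*
$$\limsup_{t\to\infty}|X(t)|>\varrho\qquad\text{for every }\hat D(0)\in\mathcal D .$$
*The upper bound $\lim_{\epsilon\to0}\rho(\epsilon)\le\rho_0$ does not need Assumption 2, and it holds with the supremum taken over all $\epsilon$-accurate predictors.*

To estimate $\rho_0$, freeze $\hat D=d$ and linearize the exact loop. The characteristic function is $\chi_d=\det L_d$, where
$$L_d(s)=\begin{pmatrix}sI-A&-Be^{-sD}\\-Ke^{Ad}&1-d\int_0^1Ke^{Adx}Be^{-sDx}dx\end{pmatrix}.$$
Call $d$ *stabilizing* if $\chi_d$ has no zero with $\operatorname{Re}s\ge0$, and *destabilizing* if it has a zero with $\operatorname{Re}s>0$.

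**Theorem 2.** *Let Assumption 1 hold, with $b>b^*$ and $\gamma<\gamma^*$.*

*(a) One has $\rho_0^2\le\exp\big(b\,\overline{\Delta D}^2/(\gamma D)\big)-1$.*

*(b) If every $d\in\mathcal D$ is stabilizing, then $\rho_0=0$.*

*(c) If some $d\in\mathcal D$ is destabilizing, then $\rho_0>0$.*

*(d) If, in case (c), $f$ and $\kappa$ are linear, then $\rho_0^2\ge c\,(e^{c/\gamma}-1)$ with $c>0$ independent of $\gamma$.*

In case (c), under Assumption 2, the worst-case residual is discontinuous at $\epsilon=0$. It is zero for the exact predictor and at least $\rho_0$ for every $\epsilon>0$. Part (d) shows that the exponential in the Lyapunov estimate (a) is real, so the small gain required by the stability proof makes the bursts large.

The bursts are also rare. By (4), the long-run average of $|X|^2$ is $O(\epsilon^2)$, so they occupy a fraction $O(\epsilon^2)$ of the time.

### 4.1 Proof of Theorem 1

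**Upper bound.** Take $\epsilon_k\to0$ and solutions $z_k$ from $\mathcal B_r$ under $\epsilon_k$-accurate predictors. Choose $t_k\ge k$ with $|X_k(t_k)|\ge\limsup_t|X_k(t)|-1/k$, and shift $t_k$ to the origin.

The signals $X_k$, $\hat D_k$ and $P(z_k)$ are uniformly bounded and uniformly Lipschitz, and $|U_k-\kappa(P(z_k))|\le M\epsilon_k$. So every subsequence has a further subsequence along which $(X_k,U_k,\hat D_k)$ converges locally uniformly on $\mathbb R$. The limit is a bounded solution of the exact loop, where (3) justifies the limit in the update law. It is a rest state or a burst. Hence $\limsup_k|X_k(t_k)|\le\rho_0$.

**Lower bound.** We first design an input that causes repeated bursts, and then realize it by a memoryless predictor. Consider the auxiliary system formed by (1), the update law and
$$U(t)=\kappa(Y(t))+\nu(t),\qquad Y(t)=P(X(t),u[t],D)=X(t+D),\tag{8}$$
with a free input $\nu$. Here $\dot Y=F(Y,\nu)$, so $(X,u)$ does not depend on $\hat D$. Assumption 1 gives
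$$|X(t)|+\|u[t]\|_\infty\le Ce^{-\alpha t}\big(|X(0)|+\|u[0]\|_\infty\big)+C\sup|\nu| .\tag{9}$$

A *pulse* is a Lipschitz function on a compact interval that vanishes at both ends. Lemmas 4 and 5 are proved in Appendix B. In both, distances between input histories are measured in $\|\cdot\|_\infty$.

**Lemma 4.** *For all $d_1,d_2\in\mathcal D$ and $\eta>0$, some pulse with $|\nu|\le\eta$ steers (8) from $(0,0,d_1)$ to within $\eta$ of $(0,0,d_2)$.*

**Lemma 5.** *Given a burst of height $\varrho^*$ and $\eta>0$, there are $T>2$, $r_1,\eta_1\in(0,\eta)$ and a Lipschitz $T$-periodic function $\nu$ with the following property. Suppose that $|X(0)|+\|u[0]\|_\infty\le r_1$ and $\hat D(0)\in\mathcal D$, and that (8) is driven by an input within $\eta_1$ of $\nu$ on $[0,T+1]$. Then*

*(a) $|U(t)-\kappa(P(z(t)))|\le\eta$ for all $t\in[0,T+1]$;*

*(b) $\max_{[0,T-1]}|X|\ge\varrho^*-\eta$;*

*(c) $|X(t)|+\|u[t]\|_\infty\le r_1$ for $t\in[T-1,T+1]$.*

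By (a), this periodic input stays close to the exact control law. To generate it without access to time, we add two small carriers to the input and read the time from their relative phase. Put
$$a=\tfrac18\min\{r_1,\eta_1\},\qquad \Omega_1=\Omega,\qquad \Omega_2=2\Omega+2\pi/T,$$
$$m_j(u)=\frac2a\int_0^1u(x)e^{i\Omega_jD(1-x)}dx,\qquad j=1,2 .$$
Let $H:\mathbb C^2\to\mathbb R$ be a continuous function such that, for $|m_1|,|m_2|\ge\frac12$,
$$H(m_1,m_2)=\nu\Big(\frac T{2\pi}\arg(m_2\bar m_1^2)\Big)+a\operatorname{Re}\Big(\frac{m_1}{|m_1|}+\frac{m_2}{|m_2|}\Big).$$
The first term is well defined because $\nu$ is $T$-periodic. The desired feedback is
$$\mathcal U(z)=\kappa(P(X,u,D))+H(m_1(u),m_2(u)).$$
The next lemma, proved in Appendix C, shows that the carriers regenerate themselves despite small errors.

**Lemma 6.** *For each $\sigma\in(0,1/200]$ there are $\Omega>0$ and $\delta\in(0,a)$ such that the following holds for every $t_*\ge0$. Suppose that a solution stays in $\mathcal B_R$ and*
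$$|U(t)-a\cos\Omega_1t-a\cos\Omega_2t|\le\delta\ \text{ on }[-D,0),\qquad |U(t)-\mathcal U(z(t))|\le\delta\ \text{ on }[0,t_*).$$
*Then $|m_j(u[t])|>\frac12$ on $[0,t_*]$. Moreover, the phasors $\zeta_j(t)=e^{-i\Omega_jt}m_j/|m_j|$, extended by $1$ to $[-D,0)$, satisfy $|\zeta_j(t)-\zeta_j(s)|\le\sigma$ for all $s,t\in[-D,t_*]$ with $|t-s|\le D$.*

We now construct the predictor. We may assume that $\epsilon$ is small. Let $v(P)=\kappa'(P)^\top/|\kappa'(P)|$. By Assumption 2(i), there is $k_0>0$ such that $s\mapsto\kappa(P+sv(P))$ has derivative at least $k_0$ for $|s|\le\epsilon$ and all $P$ in the closure of $P(\mathcal B_R)$. So for $|y|\le k_0\epsilon/2$ there is a unique $s(P,y)\in[-\epsilon/2,\epsilon/2]$, continuous in $(P,y)$, with
$$\kappa\big(P+s(P,y)v(P)\big)=\kappa(P)+y .$$

Choose a burst of height $\varrho^*>\varrho$. Apply Lemma 5 with $\eta<\min\{\epsilon,r,k_0\epsilon/2,\varrho^*-\varrho\}$, and then Lemma 6 with a small $\sigma$ specified below. With $\operatorname{sat}$ denoting saturation at $\pm k_0\epsilon/2$, define
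$$P_\sharp=P+s\big(P,\operatorname{sat}(\mathcal U-\kappa(P))\big)\,v(P).$$
Lemma 2(b) gives a neural operator $\hat P$ within $\min\{\epsilon/2,\delta/M\}$ of $P_\sharp$ on $\mathcal B_R$. It is $\epsilon$-accurate, and $|\kappa(\hat P)-\mathcal U|\le\delta$ wherever the saturation is inactive.

Take $|X(0)|<a$, any $\hat D(0)\in\mathcal D$, and an initial input history at distance less than $\delta$ from $a\cos\Omega_1t+a\cos\Omega_2t$. Then $|X(0)|+\|u[0]\|_\infty<r_1$, and the solution remains in $\mathcal B_R$. Let $t_*\in[0,\infty]$ be the first time at which $|\mathcal U-\kappa(P)|\ge k_0\epsilon/2$.

Up to time $t_*$, Lemma 6 applies, and the solution is a solution of (8) with input $\tilde\nu=U-\kappa(Y)$. Define the clock
$$\theta(t)=t+\frac T{2\pi}\arg\big(\zeta_2(t)\bar\zeta_1(t)^2\big),$$
using the continuous branch that starts near zero. Then $|H-\nu(\theta)|\le2a$ on $[0,t_*]$, and $|\tilde\nu-\nu(\theta)|\le3a$ on $[0,t_*)$.

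By Lemma 6, $|\theta(0)|\le C\sigma$, and $\theta(t)-t$ varies by at most $C\sigma$ on each interval of length $T+1$. Here $C$ depends only on $T$ and $D$. Let $t_0=0$, and for $k\ge1$ let $t_k$ be the first time at which $\theta=kT$. Choose $\sigma$ so small that, up to time $t_*$,
$$|t_{k+1}-t_k-T|\le1,\qquad |\nu(\theta(t))-\nu(t-t_k)|\le\eta_1/2\quad\text{on }[t_k,t_k+T+1].$$
Both $H$ and $\tilde\nu$ are then within $\eta_1$ of $\nu(t-t_k)$. By Lemma 5(c) and induction, Lemma 5 applies from every $t_k\le t_*$.

Suppose that $t_*<\infty$, and let $t_k$ be the last of these times. Apply Lemma 5(a) to the input that equals $\tilde\nu$ before $t_*$, equals $H$ at $t_*$, and equals $\nu(t-t_k)$ afterwards. It gives $|\mathcal U-\kappa(P)|\le\eta<k_0\epsilon/2$ at $t_*$, a contradiction.

So $t_*=\infty$. By Lemma 5(b), $|X|$ reaches $\varrho^*-\eta>\varrho$ in every interval $[t_k,t_{k+1}]$. ∎

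### 4.2 Proof of Theorem 2

**(a)** Along a burst, $D\log(1+|X|^2)\le W(t)\le W(-\infty)\le b\,\overline{\Delta D}^2/\gamma$.

For the other parts, write $y=(X,U)$, and let $\mathcal L_d$ be the operator with symbol $L_d(s)$. For any fixed $d$, the plant and the exact control law can be written as $\mathcal L_dy=h$. On bounded sets,
$$|h(t)|\le C\big(|y|_t+|\hat D(t)-d|\big)|y|_t,\qquad |y|_t:=|X(t)|+\|u[t]\|+|u(0,t)| .\tag{10}$$

As $|s|\to\infty$ in $\operatorname{Re}s\ge0$, the matrix $\operatorname{diag}(s^{-1}I,1)L_d(s)$ tends to an invertible matrix. So $\chi_d$ has finitely many zeros in this half-plane, and $L_d^{-1}$ is bounded at infinity there. For $\beta\ge0$, let $\|y\|_\beta=\|e^{-\beta t}y\|_{L^2(\mathbb R)}$. We use two facts.

- **(F1)** If $\chi_d\ne0$ on $\operatorname{Re}s=\beta$, then $\mathcal L_d$ has an inverse that is bounded in $\|\cdot\|_\beta$, by Plancherel's theorem.
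- **(F2)** If $\chi_d\neq0$ on $\operatorname{Re}s\ge\beta$, this inverse is causal, by the Paley–Wiener theorem. If $\beta'>\beta$, it then maps functions bounded by $e^{\beta't}$ on a left half-line to functions bounded by $Ce^{\beta't}$. Indeed, causality gives this bound for the $L^2$ norm of $y$ on $[t-D-1,t]$, and the two rows of the equation then give it for $X(t)$ and $U(t)$.

**(b)** Suppose there is a burst, and take $d=d^-$. By (10) and (F2) with $\beta=0$,
$$\|y\|_{L^2(-\infty,t)}\le o(1)\,\|y\|_{L^2(-\infty,t)}\qquad\text{as }t\to-\infty .$$
So $y$ vanishes on a left half-line, and by uniqueness it vanishes everywhere. This is a contradiction.

**(c)** By continuity of the zeros, there is a destabilizing $d$ in the interior of $\mathcal D$. Let $s_0$ be a rightmost zero of $\chi_d$, let $\mu=\operatorname{Re}s_0>0$, and let $y_0=\operatorname{Re}(e^{s_0t}v_0)\not\equiv0$ solve $\mathcal L_dy_0=0$. On $(-\infty,-\tau]$ we solve
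$$y-y_0=\mathcal L_d^{-1}h,\qquad \hat D(t)-d=\gamma\int_{-\infty}^t\phi\,ds$$
among continuous functions with $|y-y_0|,|\hat D-d|\le e^{3\mu t/2}$.

In this class, $h$ and $\phi$ are $O(e^{2\mu t})$. Their Lipschitz constants with respect to $\hat D(t)$ and the restriction of $y$ to $[t-D,t]$, in the supremum norm, are $O(e^{\mu t})$. By (F2) with $\beta=5\mu/4$ and $\beta'=3\mu/2$, the equations define a contraction for large $\tau$.

The fixed point is a nonzero solution on which the projection is inactive. By Lemma 1 it extends to a bounded solution on $\mathbb R$, which is a burst.

**(d)** We follow the burst from (c), with constants independent of $\gamma$. Set
$$Z=|X|^2+\|u\|^2,\qquad J(t)=\int_{-\infty}^t\big(Z(s)+u(0,s)^2\big)\,ds>0 .$$
By linearity, $|h|\le C|\hat D-d|Z^{1/2}$ globally. Fix $\beta\in(0,\mu)$ as in (F1).

Suppose that $|\hat D-d|\le\delta_0$ on $(-\infty,t]$. Let $\bar y$ equal $y$ up to time $t$. For $s>t$, put $\bar U(s)=0$ and $\bar X(s)=\max\{0,1-(s-t)/D\}X(t)$. Then $\|\bar y\|_\beta<\infty$ because $\beta<\mu$, and
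$$\|\bar y\|_\beta\le C\|\mathcal L_d\bar y\|_\beta\le C\delta_0\|\bar y\|_\beta+Ce^{-\beta t}Z(t)^{1/2}.$$
For a small fixed $\delta_0$, this implies
$$J(t)\le2e^{2\beta t}\|\bar y\|_\beta^2\le CZ(t).\tag{11}$$

Since $Z\to0$ as $t\to\infty$ and $J$ is nondecreasing, (11) cannot hold forever. So there is a first time $t_1$ with $|\hat D(t_1)-d|=\delta_0$. Until then,
$$|\dot{\hat D}|\le\frac{C\gamma\dot J}{1+Z}\le\frac{C\gamma\dot J}{1+J}.$$
Integration gives $\delta_0\le C\gamma\log(1+CZ(t_1))$.

It remains to bound $Z$ by the height. We have $B\ne0$, since otherwise every $d$ would be stabilizing. By (1), integrals of $U$ over intervals of length at most $D$ are therefore bounded by $C\rho_0$. Integration by parts in the control law gives $|U|\le C\rho_0$. Hence $Z(t_1)\le C\rho_0^2$, and (d) follows. ∎

## 5 Example: an integrator with input delay

Let $\dot X=U(t-1)$, $\kappa(X)=-4X$ and $V=X^2$. Since $Ke^{Ad}B=-4$, both assumptions hold for every delay interval containing $D=1$. The characteristic function is
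$$\chi_d(s)=s+4d+4(1-d)e^{-s}.$$

If $d\ge\frac12$, then $|s+4d|>4|1-d|$ for all $s\neq0$ with $\operatorname{Re}s\ge0$, and $\chi_d(0)=4$. So for $\mathcal D=[\frac12,2]$ the worst-case residual tends to zero with $\epsilon$.

The function $\chi_{1/4}(s)=s+1+3e^{-s}$ has zeros in the open right half-plane, because the delay $1$ exceeds the critical value $\arccos(-1/3)/\sqrt8\approx0.68$ [15]. So for $\mathcal D=[\frac14,2]$ and every $\epsilon\in(0,1]$,
$$\rho(\epsilon)^2\ge c\,(e^{c/\gamma}-1).$$
Lowering the assumed bound $\underline D$ from $\frac12$ to $\frac14$ thus changes the limiting residual from zero to an exponentially large value, even when $\hat D(0)=D$.

## 6 Convergence under predictors with a small error slope

The operator constructed in Section 4 has a small but steep error. We now show that an error of small slope cannot cause repeated bursts.

**Theorem 3.** *Let Assumption 1 hold, with $b>b^*$ and $\gamma<\gamma^*$. There are constants $\ell,C>0$, depending on $r$ and the data of the loop but not on $\epsilon$, with the following property. Let $0<\epsilon\le\ell$, and let $\hat P$ be an $\epsilon$-accurate predictor whose error $\hat P-P$ is $\ell$-Lipschitz on*
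$$\mathcal N=\{z\in\mathcal B_R:\ |X|+\|u\|\le3\epsilon/\ell\}.$$
*Then along every solution starting in $\mathcal B_r$, the triple $(X,U,\hat D)$ converges to an equilibrium $(X_\infty,U_\infty,\hat D_\infty)$, and*
$$|X_\infty|+|U_\infty|\le C\epsilon .$$
*Neural operators satisfying these hypotheses exist for every $\epsilon\in(0,\ell]$.*

The theorem needs no excitation and no change to the update law. The interval $\mathcal D$ may contain destabilizing estimates, and the error need not vanish at the origin. The slope is restricted only within $O(\epsilon)$ of the rest states, which suggests concentrating derivative-based training [16] there. Convergence to a slightly shifted point resembles the behavior reported for the best-trained predictor in [1, Section 5].

**Proof.** Constants in this proof do not depend on $\epsilon$ or $\ell$, and $\ell$ is taken small. The existence statement is Lemma 2(a). We center the Lyapunov functional on a curve of perturbed equilibria. The one term that is not quadratically small will be a total derivative, up to a quadratic remainder.

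*Step 1: equilibria.* Since $A+BK$ is invertible, $F(\xi,c)=0$ has a $C^2$ solution $\xi(c)$ for small $c$, with $\xi(0)=0$. At the state $z(c,d)=(\xi(c),\kappa(\xi(c))+c,d)$, we have $p\equiv\xi(c)$ and $w\equiv c$. For $|c|\le M\epsilon$, this state satisfies $|X|+\|u\|\le C\epsilon\le\epsilon/\ell$.

The control error $g=\kappa(\hat P)-\kappa(P)$ satisfies $|g|\le M\epsilon$ and is $C\ell$-Lipschitz on $\mathcal N$. So $c\mapsto g(z(c,d))$ is a contraction of $[-M\epsilon,M\epsilon]$. Its fixed point $c(d)$ is $C\ell$-Lipschitz in $d$. Write $z_d=z(c(d),d)$ and $X_d=\xi(c(d))$. Each $z_d$ is an equilibrium of the loop.

For all $z\in\mathcal B_R$,
$$|g(z)-c(\hat D)|\le C\ell\,\|z-z_{\hat D}\| .\tag{12}$$
On $\mathcal N$ this is the Lipschitz bound. Outside $\mathcal N$, the left side is at most $2M\epsilon$, while $\|z-z_{\hat D}\|\ge2\epsilon/\ell$.

*Step 2: centered variables.* Put $\bar X=X-X_{\hat D}$ and $\bar w=w-c(\hat D)$. Define $\bar S$ and $\bar N$ as $S$ and $N$, with $(\bar X,\bar w)$ in place of $(X,w)$, and let
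$$\bar\phi=-\frac1{\bar N}\int_0^1(1+x)q_1\bar w\,dx .$$
Since $F(X_d,c(d))=0$, the bounds (6) on $q_1$ and $q_2$ hold in the centered variables with the same constants. Also $\|z-z_{\hat D}\|\le C(|\bar X|+\|\bar w\|)$ and $|\dot X|\le C\bar S^{1/2}$.

The row vector $\Gamma(z)=N^{-1}\int_0^1(1+x)\kappa'(p)\Phi(x,0)\,dx$ is bounded and Lipschitz on $\mathcal B_R$. Put $\Lambda(d)=c(d)\Gamma(z_d)$, which is $O(\epsilon)$ and $C\ell$-Lipschitz. We have $\phi=\bar\phi\bar N/N-c(\hat D)\Gamma(z)\dot X$ and $|N-\bar N|\le C\epsilon$. Therefore
$$\phi=\bar\phi-\Lambda(\hat D)\dot X+O(\epsilon\bar S).\tag{13}$$
As $\bar S$ is bounded, it follows that $|\dot{\hat D}|\le\gamma|\bar\phi|+C\epsilon\bar S^{1/2}\le C\bar S^{1/2}$.

Using (5), (12) and $F\in C^2$, we obtain
$$\dot{\bar X}=F(\bar X,\bar w(0,t))+O(\ell\bar S^{1/2}),\qquad \bar w(1,t)=O(\ell\bar S^{1/2}),$$
$$D\bar w_t=\bar w_x-\tilde Dq_1-D\dot{\hat D}q_2+O(\ell\bar S^{1/2}).$$
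The computation (7), the projection inequality and (13) now give
$$\frac d{dt}\Big(D\log\bar N+\frac b\gamma\tilde D^2\Big)\le-\frac{c_1\bar S}{\bar N}+C\ell\bar S+2b\tilde D\Lambda(\hat D)\dot X .\tag{14}$$

*Step 3: the total derivative.* For a $C\ell$-Lipschitz row vector $\mathsf h$ on $\mathcal D$, put $\Psi_{\mathsf h}(d)=\int_D^d\mathsf h(s)\,\partial_sX_s\,ds$. Then, almost everywhere,
$$\mathsf h(\hat D)\dot X=\frac d{dt}\big[\mathsf h(\hat D)\bar X+\Psi_{\mathsf h}(\hat D)\big]-\Big(\frac d{dt}\mathsf h(\hat D)\Big)\bar X .\tag{15}$$
The last term is $O(\ell\bar S)$. Take $\mathsf h(d)=2b(D-d)\Lambda(d)$. By (14) and (15), the bounded functional
$$\bar W=D\log\bar N+\frac b\gamma\tilde D^2-\mathsf h(\hat D)\bar X-\Psi_{\mathsf h}(\hat D)$$
satisfies $\dot{\bar W}\le-(c_1/\bar N-C\ell)\bar S$.

Since $\bar N$ is bounded on $\mathcal B_R$, a small $\ell$ gives $\int_0^\infty\bar S\,dt<\infty$. The function $\bar N-1$ is then integrable and Lipschitz in time, so it tends to zero. Thus $\|z-z_{\hat D}\|\to0$.

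*Step 4: convergence of the estimate.* Suppose that $\liminf\hat D<d'<d''<\limsup\hat D$. Then there are arbitrarily late time intervals on which $\hat D$ travels from $d'$ to $d''$ within $[d',d'']$. The projection is inactive on these intervals. Integrate (13) over them, using $|\bar\phi|\le C\bar S$ and (15) with $\mathsf h=\Lambda$. This gives
$$d''-d'\le o(1)+\gamma|\Psi_\Lambda(d'')-\Psi_\Lambda(d')|\le o(1)+C\ell^2(d''-d'),$$
which is impossible for small $\ell$.

Hence $\hat D$ converges, and so do $z$ and $U=\kappa(\hat P(z))$. The limit is some $z_d$, and Step 1 gives the bound. ∎

## 7 Conclusion

For globally Lipschitz plants with a measured actuator state and a small adaptation gain, we identified the residual that uniform predictor accuracy can guarantee. Under Assumption 2, its limit is the supremal burst height of the exact loop, which can be exponentially large in $1/\gamma$. A fixed small bound on the slope of the error restores convergence, with an offset proportional to $\epsilon$.

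Theorem 1 is a worst-case statement. Its operator is built for the given plant and delay, and we do not claim that training typically produces such operators. We have not determined whether Assumption 2 can be dropped, or whether errors that tend to zero with merely bounded slope can cause bursts. The case of an unmeasured actuator state is not treated.

## References

[1] L. Bhan, M. Krstic, Y. Shi, Stabilization of nonlinear systems with unknown delays via delay-adaptive neural operator approximate predictors, arXiv:2509.26443, 2025.

[2] D. Bresch-Pietri, M. Krstic, Delay-adaptive control for nonlinear systems, IEEE Trans. Automat. Control 59 (2014) 1203–1218.

[3] L. Bhan, P. Qin, M. Krstic, Y. Shi, Neural operators for predictor feedback control of nonlinear delay systems, Learning for Dynamics and Control, PMLR 283, 2025.

[4] L. Bhan, P. Quawas, M. Krstic, Y. Shi, Sampling-horizon neural operator predictors for nonlinear control under delayed inputs, arXiv:2603.29119, 2026.

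[5] M. Krstic, Adaptive and neural operator control of nonlinear Volterra hyperbolic PDEs, arXiv:2607.06425, 2026.

[6] M. Krstic, Approximate feedback linearization for a nonlinear hyperbolic PDE class – Part II: Neural operator, arXiv:2607.04362, 2026.

[7] B. D. O. Anderson, Adaptive systems, lack of persistency of excitation and bursting phenomena, Automatica 21 (1985) 247–258.

[8] M. D. España, L. Praly, On the global dynamics of adaptive systems: a study of an elementary example, SIAM J. Control Optim. 31 (1993) 1143–1166.

[9] K. S. Tsakalis, Bursting scenaria in adaptive algorithms: performance limitations and some remedies, Kybernetika 33 (1997) 17–40.

[10] P. Kokotovic, B. Riedle, L. Praly, On a stability criterion for continuous slow adaptation, Systems Control Lett. 6 (1985) 7–14.

[11] M. Krstic, Invariant manifolds and asymptotic properties of adaptive nonlinear stabilizers, IEEE Trans. Automat. Control 41 (1996) 817–829.

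[12] J. K. Hale, Asymptotic Behavior of Dissipative Systems, AMS, 1988.

[13] S. Lanthaler, Z. Li, A. M. Stuart, Nonlocality and nonlinearity implies universality in operator learning, arXiv:2304.13221.

[14] A. Pinkus, Approximation theory of the MLP model in neural networks, Acta Numerica 8 (1999) 143–195.

[15] N. D. Hayes, Roots of the transcendental equation associated with a certain difference-differential equation, J. London Math. Soc. 25 (1950) 226–232.

[16] W. M. Czarnecki, S. Osindero, M. Jaderberg, G. Świrszcz, R. Pascanu, Sobolev training for neural networks, NeurIPS, 2017.

## Appendix A Proof of Lemma 3

Let $k(x)=Ke^{Adx}B$. Then $i\omega Ke^{Adx}X_\omega=k(x)+O(\omega^{-1})$ in $C^1[0,1]$. Integration by parts gives
$$w_\omega(x)=c_\omega e^{i\omega Dx}-\frac{1-d/D}{i\omega}\,k(x)+O(\omega^{-2}),$$
where $c_\omega=1+O(\omega^{-1})$ does not depend on $x$. The integral defining $\Theta$ therefore equals
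$$\frac{2k(1)e^{i\omega D}-k(0)}{i\omega D}-\frac{1-d/D}{i\omega}\int_0^1(1+x)k(x)^2dx+O(\omega^{-2}).$$
Its real part is $2k(1)\sin(\omega D)/(\omega D)+O(\omega^{-2})$. ∎

## Appendix B Proofs of Lemmas 4 and 5

On bounded time intervals and bounded sets, solutions of (8) are Lipschitz functions of the initial state and of $\nu$, in the supremum norms. This follows from (3) and Gronwall's inequality.

**Proof of Lemma 4.** Write $d_1\rightsquigarrow d_2$ if the conclusion holds for every $\eta$. This relation is transitive: choose the second pulse first, and then make the first one accurate enough. So it suffices to show that each point of $\mathcal D$ has a relatively open interval $I$ around it in which all pairs are related.

By Assumption 2(ii), we can choose $I$ so that one frequency $\omega$ has $\Theta(\omega,\cdot)\ge\theta_0>0$ on $I$, and another has $\Theta\le-\theta_0$ on $I$. We treat $d_1<d_2$ using the first frequency. The case $d_1>d_2$ is symmetric.

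Apply $\nu=\varsigma\sin\omega t$, with $\varsigma>0$ small, from $(0,0,d_1)$. By (9), $(X,u)=O(\varsigma)$. Since $A+BK$ is Hurwitz, $(X,u)$ differs from the periodic response of the linearized system by $O(\varsigma^2+\varsigma e^{-\alpha t})$. That response is a time shift of $\varsigma\operatorname{Re}\big(e^{i\omega t}(X_\omega,u_\omega)\big)$. Hence
$$\phi=\varsigma^2\psi(t,\hat D)+O(\varsigma^3+\varsigma^2e^{-\alpha t}),$$
where $\psi$ is smooth and $2\pi/\omega$-periodic in $t$, and $\psi(\cdot,d)$ has mean $\Theta(\omega,d)$.

The estimate moves by $O(\varsigma^2)$ on any time interval of fixed length. So there is $t'$, independent of small $\varsigma$, with the following property. In each period after $t'$ during which $\hat D$ lies in $I$ and below $d_2$, it increases by at least $\gamma\varsigma^2\theta_0\pi/\omega$. Projection at $\underline D$ can only add to this increase.

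Thus $\hat D$ never falls below $d_1-O(\varsigma^2)$, and it reaches $d_2$ in finite time. End the pulse when the current period ends. The state is then within $O(\varsigma)$ of $(0,0,d_2)$. ∎

**Proof of Lemma 5.** We first show that a burst $z^*$ can be replayed from rest. It solves (8) with $Y^*=X^*(\cdot+D)$ and $\nu^*=U^*-\kappa(Y^*)$. The function $\nu^*$ is Lipschitz and tends to zero at $\pm\infty$. Let $\nu_3$ be the pulse on $[-\tau,\tau]$ obtained by multiplying $\nu^*$ by $\min\{1,\tau-|t|\}$. Apply it from $(0,0,d^-)$ at time $-\tau$. We claim that the distance to $z^*$ is $o(1)$ as $\tau\to\infty$, uniformly on $[-\tau,\tau]$.

On the first and last unit intervals this follows from continuous dependence. In between, $\Delta=Y-Y^*$ satisfies
$$\dot\Delta=(A+BK+E(t))\Delta,\qquad |E|\le C(|Y^*|+|\nu^*|+|\Delta|),$$
as long as $|\Delta|\le1$. The matrix $A+BK$ is Hurwitz, and $|Y^*|+|\nu^*|$ is small outside a fixed compact interval. A quadratic Lyapunov function therefore gives $|\Delta(t)|\le o(1)e^{-\alpha(t+\tau)}$. The same bound follows for $X-X^*$ and $u-u^*$.

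On bounded sets, $|\partial\phi/\partial\hat D|\le C(|X|+\|u\|)\,|f(X,u(0))|$, because $\|w\|$ and $\partial p/\partial\hat D$ are $O(|X|+\|u\|)$. So (3) gives
$$\tfrac d{dt}|\hat D-\hat D^*|\le CS^*(t)\,|\hat D-\hat D^*|+o(1)e^{-\alpha(t+\tau)} .$$
Since $S^*$ is integrable on $\mathbb R$, Gronwall's inequality proves the claim.

One period of $\nu$ consists of five pieces:

1. a pause of length one, on which $\nu=0$;
2. a pulse $\nu_1$ from Lemma 4 for the pair $(\underline D,\overline D)$;
3. a pulse $\nu_2$ from Lemma 4 for the pair $(\overline D,d^-)$;
4. the pulse $\nu_3$;
5. a long pause.

In (8), $(X,u)$ does not depend on $\hat D$, and the scalar equation for $\hat D$ preserves order by forward uniqueness. So $\nu_1$ steers *every* state $(0,0,d)$ close to $(0,0,\overline D)$.

Choose, in this order, $\tau$ large, $\nu_2$ small and accurate, $\nu_1$ small and accurate, and $r_1$ small. By continuous dependence, every solution with $|X(0)|+\|u[0]\|_\infty\le r_1$ then follows the burst as closely as desired during $\nu_3$. There $U-\kappa(P(z))$ is small, because it vanishes on the burst. On the other pieces it is small because $(X,u)$ is small, by (9). Thus (a) and (b) hold with $\eta/2$ in place of $\eta$, whatever the length of the last pause.

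By (9), a long enough last pause gives (c) with $r_1/2$ in place of $r_1$. This fixes $T$. Finally, continuous dependence on $[0,T+1]$ provides $\eta_1$. ∎

## Appendix C Proof of Lemma 6

The demodulated signals
$$\tilde m_j(t)=e^{-i\Omega_jt}m_j(u[t])=\frac2{aD}\int_{t-D}^tU(s)e^{-i\Omega_js}ds$$
are Lipschitz with constant $4R/(aD)$, whatever the value of $\Omega$. We use a continuity argument. Let $t\in[0,t_*]$, and suppose that before time $t$ we have $|\tilde m_j|\ge\frac12$ and the asserted bound on $\zeta_j$. This is trivially true for $t=0$. We show that both bounds then hold with strict margins up to and including $t$.

On $[t-D,t)$,
$$U(s)=U_0(s)+a\operatorname{Re}\big(\zeta_1(s)e^{i\Omega_1s}+\zeta_2(s)e^{i\Omega_2s}\big)+O(\delta).$$
Here $U_0=0$ for $s<0$, and $U_0=\kappa(Y(s))+\nu\big(s+\frac T{2\pi}\arg(\zeta_2\bar\zeta_1^2)\big)$ for $s\ge0$. The functions $U_0$, $\zeta_1$ and $\zeta_2$ are bounded and, apart from a possible jump at $0$, Lipschitz, with constants independent of $\Omega$ and $t$.

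The frequencies $\Omega_j$, $2\Omega_j$ and $\Omega_2\pm\Omega_1$ are all at least $\Omega$. Integration by parts therefore gives
$$\tilde m_j(t)=\langle\zeta_j\rangle(t)+O(\delta+\Omega^{-1}),\qquad \langle\zeta\rangle(t):=\frac1D\int_{t-D}^t\zeta(s)\,ds .$$
Choose $\Omega$ and $\delta$ so that this error is at most $\sigma^2$.

A mean of unit complex numbers with mutual distances at most $\sigma$ has modulus between $1-\sigma^2/2$ and $1$. So $\big||\tilde m_j|-1\big|\le\frac32\sigma^2$, which improves the first bound. It also gives
$$\zeta_j=\langle\zeta_j\rangle+h_j,\qquad |h_j|\le3\sigma^2\quad\text{on }[0,t].\tag{16}$$

Rescale time so that $D=1$, and drop the index $j$. By (16), $\frac d{dt}\langle\zeta\rangle=\langle\zeta\rangle+h-\zeta(t-1)$. Solving this equation gives, for integers $k\ge0$ and $x\in[0,1)$ with $k+x\le t$,
$$\zeta(k+x)=\int_0^1\mathsf k(x,s)\,\zeta(k-1+s)\,ds+\tilde h,\qquad \mathsf k(x,s)=e^x-e^{x-s}\mathbf 1_{s<x},$$
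with $|\tilde h|\le3e\sigma^2\le9\sigma^2$.

Each $\mathsf k(x,\cdot)$ is a probability density. It is bounded below by $1-e^{-s}$, whose integral is $1/e$. Let $o_k$ be the diameter of the set of values of $\zeta$ on $[k-1,k)$, up to time $t$. Then $o_0=0$ and
$$o_{k+1}\le(1-1/e)\,o_k+18\sigma^2,$$
so $o_k\le49\sigma^2$ for all $k$.

Values on one block lie within $9\sigma^2$ of the convex hull of the values on the preceding block. So the diameter over two consecutive blocks is at most $67\sigma^2<\sigma/2$. This improves the second bound and closes the continuity argument. ∎
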